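# Degree constrained submodular flows in one rounding step

Claude

*Autonomous unpublished manuscript*

**Abstract**

Király and Lau proved that if the LP relaxation of the degree-constrained $0-1$ submodular flow problem is feasible, then there is a $0-1$ submodular flow of cost at most the LP optimum that violates each degree bound by at most 1. It can be found in polynomial time, given the usual oracle access to the submodular constraints. We give a short self-contained proof, which also allows lower bounds on the degrees. The inflow and the outflow of each node are rounded separately, and the resulting polytope is shown to be integral by pushing flow around a cycle.

## 1 Introduction and main result

Let $D=(V,E)$ be a digraph. For $X\subseteq V$, let $\delta^{in}(X)$ and $\delta^{out}(X)$ be the sets of edges entering and leaving $X$, and let $\delta(X)$ be their union. For $x\in\mathbb R^E$ and $F\subseteq E$, write $x(F)=\sum_{e\in F}x(e)$. The *net inflow* of $X$ is

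$$\varphi_x(X)=x(\delta^{in}(X))-x(\delta^{out}(X)).$$

Note that $\varphi_x(X)=\sum_{v\in X}\varphi_x(v)$ and $\varphi_x(V)=0$.

Two sets $X,Y\subseteq V$ *cross* if they intersect, neither contains the other, and $X\cup Y\ne V$. Let $b:2^V\to\mathbb Z\cup\{+\infty\}$ be *crossing submodular*, that is, $b(X)+b(Y)\ge b(X\cap Y)+b(X\cup Y)$ whenever $X$ and $Y$ cross. We are also given costs $c:E\to\mathbb Z$, a set $T\subseteq V$ and bounds $f,g:T\to\mathbb Z_+$. The *degree-constrained submodular flow problem* asks for a cheapest $x\in\{0,1\}^E$ with

$$\varphi_x(X)\le b(X)\qquad\text{for every }X\subseteq V,\tag{1}$$

$$f(v)\le x(\delta(v))\le g(v)\qquad\text{for every }v\in T.\tag{2}$$

A vector satisfying (1) is a *submodular flow*, a notion due to Edmonds and Giles [2]. The *LP relaxation* of the problem allows $x\in[0,1]^E$.

As usual, $b$ is assumed to be given so that the separation problem for (1) is solvable in polynomial time; the original algorithm needs this too. The only external result used in the proof concerns the running time. If a polytope is defined by rational inequalities of polynomial encoding length and has a polynomial separation algorithm, then the ellipsoid method finds a vertex of minimum cost, or shows that the polytope is empty, in polynomial time [4, Chapter 6].

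Király and Lau [5] showed that deciding whether the problem has a solution is NP-complete, and proved the theorem below for $f\equiv 0$. Lower bounds were added by Király, Lau and Singh [6]. Both proofs use iterative relaxation in the manner of Singh and Lau [8]. The LP is solved repeatedly while edges and degree constraints are removed. To show that progress is always possible, a basis of tight constraints is uncrossed and then bounded by counting tokens. The proof in this note solves two linear programs, and it needs no cross-free family, no rank argument and no tokens.

**Theorem 1.1** ([5, 6]). *Suppose that the LP relaxation is feasible, with optimum value $\alpha$. Then a $0-1$ submodular flow $x$ with $cx\le\alpha$ and*

$$f(v)-1\le x(\delta(v))\le g(v)+1\qquad\text{for every }v\in T$$

*can be found in polynomial time.*

*Proof.* Compute an optimal solution $x^*$ of the LP relaxation. Let $Q$ be the polytope of vectors $x\in[0,1]^E$ that satisfy (1) and

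$$\lfloor x^*(S)\rfloor\le x(S)\le\lceil x^*(S)\rceil\qquad\text{for }S=\delta^{in}(v)\text{ and }S=\delta^{out}(v),\ v\in V.\tag{3}$$

Compute a minimum cost vertex $x$ of $Q$. Both computations take polynomial time, since (2) and (3) consist of $O(|V|)$ explicit inequalities.

As $x^*\in Q$, we have $cx\le\alpha$. By (3), the inflow and the outflow of a node each differ from their values at $x^*$ by less than 1. Hence

$$f(v)-2<x(\delta(v))<g(v)+2\qquad\text{for every }v\in T.$$

It therefore suffices to prove that $x$ is integral.

Call a set $X$ *tight* if $\varphi_x(X)=b(X)$. If two tight sets $X$ and $Y$ cross, then $X\cap Y$ is tight, because equality must hold throughout in

$$b(X)+b(Y)\ge b(X\cap Y)+b(X\cup Y)\ge\varphi_x(X\cap Y)+\varphi_x(X\cup Y)=\varphi_x(X)+\varphi_x(Y).$$

Partition $V$ into *classes* by putting two nodes together when they belong to exactly the same tight sets. Every tight set is then a union of classes.

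**Claim 1.2.** *The net inflow $\varphi_x(A)$ of every class $A$ is an integer.*

*Proof.* Suppose not, and choose a counterexample $A$ that lies in as many tight sets as possible. Let $M$ be the intersection of the tight sets containing $A$, with $M=V$ if there are none. Then $M$ is a union of classes, and each of them other than $A$ lies in more tight sets than $A$ does. So $\varphi_x(M)$ is not an integer.

Now $M$ is also the intersection of the minimal tight sets $X_1,\dots,X_k$ containing $A$. Any two of these intersect, neither contains the other, and by minimality they do not cross. Their union is therefore $V$. Thus the sets $V-X_i$ are pairwise disjoint, with union $V-M$, and

$$\varphi_x(M)=-\sum_{i=1}^k\varphi_x(V-X_i)=\sum_{i=1}^k\varphi_x(X_i)=\sum_{i=1}^k b(X_i).$$

This is an integer, a contradiction. □

Construct a digraph $D'$ with the same edge set $E$ as follows.

- Whenever $x(\delta^{in}(v))$ is an integer, move the heads of the edges in $\delta^{in}(v)$ to a new node $v^{in}$.
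- Whenever $x(\delta^{out}(v))$ is an integer, move the tails of the edges in $\delta^{out}(v)$ to a new node $v^{out}$.
- Then shrink each class of original nodes to a single node, keeping loops and parallel edges.

For any vector on $E$, the net inflow of a class $A$ in $D$ is the sum of the net inflows in $D'$ of the shrunk node $A$ and of the new nodes $v^{in},v^{out}$ with $v\in A$. The net inflow of $x$ is an integer at each new node by construction. By Claim 1.2, it is therefore an integer at every node of $D'$.

Suppose that $x$ is not integral. By the last observation, the edges with $0<x(e)<1$ form a subgraph of $D'$ with no node of degree one. This subgraph contains a cycle in the undirected sense, possibly a loop or two parallel edges. Traverse the cycle, and let $z$ be $+1$ on its forward edges, $-1$ on its backward edges and $0$ elsewhere. Then $z$ has net inflow $0$ at every node of $D'$. Consequently:

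- $\varphi_z$ vanishes on every class, and hence on every tight set;
- $z(S)=0$ for every set $S$ in (3) for which $x(S)$ is an integer;
- $z(e)=0$ whenever $x(e)\in\{0,1\}$.

So every defining inequality of $Q$ that holds with equality at $x$ also holds with equality at $x\pm\varepsilon z$. For small $\varepsilon>0$ both of these points lie in $Q$. Since $z\neq0$, this contradicts the choice of $x$ as a vertex. □

The proof gives slightly more than the theorem states. The in-degree and the out-degree of each node are obtained by rounding their fractional values up or down. In particular, the degree bounds at sources and sinks of $D$ are not violated at all.

Several ingredients have been used before. Király and Lau [5] split a node into an entering and a leaving copy, but only for nodes with $g(v)=1$. Separate constraints on entering and leaving edges also underlie the polymatroidal flows of Lawler and Martel [7]. Rounded bounds on the net inflow of single nodes are used for near-Eulerian orientations; see [1, Theorem 11]. The intersection of the tight sets containing a node, and the partition of its complement, come from Frank's submodular flow algorithm [3]. The last step is the classical cycle argument for the integrality of network flows. The point of this note is that replacing (2) by (3), once and at all nodes, gives the whole theorem.

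## 2 Reduction to ordinary submodular flows

This section is not needed for the proof. It shows that the rounding step is an ordinary minimum cost submodular flow problem. Assume that $|V|\ge2$ and that $D$ has no loops; loops occur in none of (1)–(3) and can be decided by the sign of their cost.

**Proposition 2.1.** *The polytope $Q$ is the set of submodular flows in $[0,1]^E$ for an integer crossing submodular function on a digraph with $2|V|$ nodes.*

*Proof.* For $X\subseteq V$, let $\hat X=\{v^{in},v^{out}:v\in X\}$. Take $\hat V$ as the node set, and replace each edge $uv$ by $u^{out}v^{in}$. Put $\hat b(\hat X)=b(X)$ for $X\subseteq V$. For $v\in V$, put

$$\begin{aligned}
\hat b(\{v^{in}\})&=\lceil x^*(\delta^{in}(v))\rceil, & \hat b(\hat V-v^{in})&=-\lfloor x^*(\delta^{in}(v))\rfloor,\\
\hat b(\{v^{out}\})&=-\lfloor x^*(\delta^{out}(v))\rfloor, & \hat b(\hat V-v^{out})&=\lceil x^*(\delta^{out}(v))\rceil.
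\end{aligned}$$

Let $\hat b$ be $+\infty$ on all other sets. The submodular flow constraints for $\hat b$ are exactly (1) and (3).

Singletons and their complements cross no set. So two crossing sets on which $\hat b$ is finite have the form $\hat X,\hat Y$ with $X,Y$ crossing, and the submodular inequality for them is inherited from $b$. □

Edmonds and Giles [2] proved that, for an integer crossing submodular function, the submodular flows between integer edge bounds form an integral polyhedron. A reader who takes their theorem for granted can therefore replace the integrality argument in Section 1, including Claim 1.2, by Proposition 2.1.
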